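# The Best Case for Pattern Matching on Latin Tasks: Sharp Coverage Thresholds from Hermite Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. (2026) model pattern matching by $k$-coverage, the set of inputs reachable from the training data by exchanging fragments seen to act alike in $k$ contexts. Their scaling law treats one pair of positions in a two-hop task. We ask how far it can be improved when every set of positions may be used and the task is favorable. Take $N$ uniform examples of fixed length $\ell\ge3$ over $n\to\infty$ symbols, fix $k\ge2$, and write $N=(k!\lambda)^{1/(2k)}n^{\ell/2+1-1/(2k)}$. Call a task *Latin* if changing any one token changes the output, and let $h_\ell$ be the largest zero of the Hermite polynomial $\mathrm{He}_\ell$.

(1) For every Latin task, the expected coverage is $O(N)$ at fixed $0<\lambda<h_\ell^{-2}$, and coverage is incomplete with high probability when $\lambda\le(2-\varepsilon)\ln n/(\ell-1)$.

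(2) Modular addition attains both thresholds. Above the first, a positive fraction of all $n^\ell$ inputs is covered. Above the second, all are.

(3) The lower bounds extend, with task-dependent constants, to trees of random lookup tables.

(4) Reusing covered inputs as data lowers the exponent by at most $1/k$ on Latin tasks. Addition gains exactly $1/k$ when $k\ge4$ and $\ell\ge4\lceil\log_2k\rceil+2$.

## 1 Introduction

A learner that sees two fragments give equal outputs in several contexts may try exchanging them elsewhere. Chang et al. (2026) turn this idea into a property of the dataset, its **$k$-coverage**. They prove that about $n^{2.5-0.5/k}$ uniform examples cover a balanced two-hop task, and that for $k\ge2$ some such tasks need this many.

That theorem leaves room for improvement. Coverage permits substitutions on every set of positions, but the proof uses only $\{1,2\}$. The lower bound excludes perfect coverage, but not coverage of most inputs. A task with algebraic structure might also need far less data, because a substitution on one pair of positions can enable another on an overlapping pair.

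We determine what these freedoms are worth, for uniform data and fixed $\ell\ge3$, $k\ge2$.

- **A lower bound holds for every task that is sensitive to each token.** This class contains all Latin tasks and, with high probability, trees of random tables. The bound allows all substitutions, including those that the data support only by chance (Sec. 4).
- **Among Latin tasks, modular addition is optimal, including the leading constants.** Its coverage jumps from a constant multiple of the training set to a positive fraction of the domain at a threshold given by the largest Hermite zero. We also find the thresholds for word problems in groups with few conjugacy classes (Sec. 5).
- **Self-training can save a factor $n^{1/k}$ on Latin tasks, and no more.** For $k\ge4$ and sufficiently long sums, iterated coverage becomes complete at the scale where the first equivalence appears (Sec. 6).

The lower bound on the exponent is a short union bound. The main work is to locate the transitions. Substitutions on disjoint positions commute, so the substitution graph is not locally a tree, and its mean degree does not give the threshold.

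## 2 Related Work

**Sample complexity of coverage.** The closest work is Chang et al. (2026, Theorem 6.1). They reduce the case of one index set to the connectivity of random intersection graphs (Singer, 1995; Zhao et al., 2017). We borrow their definitions, their use of Poissonization, and their use of isolated vertices as an obstruction. Their reduction does not describe paths that alternate between overlapping index sets. Gu et al. (2026) contrast addition with random Latin squares on two-token inputs, a case outside our range $\ell\ge3$.

**Partially commuting operations.** Cartier and Foata (1969) counted words up to commutation; see also Viennot (1986). For operations on pairs, their formula involves the matching polynomial (Heilmann & Lieb, 1972). Its region of convergence is Shearer's region for the Lovász local lemma (Shearer, 1985; Scott & Sokal, 2005). Kolipaka and Szegedy (2011) use the same kind of series to bound resampling histories, and our lower bound follows that counting idea. We additionally control dependent and reusable evidence, and we prove that divergence of the series yields coverage.

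**Augmentation and bootstrap percolation.** Andreas (2020) proposed fragment substitution as data augmentation. Iterating it resembles $K_{2,k+1}$-bootstrap percolation, where a bounded seed can complete a random graph (Bidgoli et al., 2018). Sec. 6 applies this seed idea across several index sets.

## 3 Formalizing the Best Case for Pattern Matching

Let $|\mathcal X|=n$ and $f:\mathcal X^\ell\to\mathcal X$. The dataset $D$ consists of $N$ independent uniform inputs. Throughout, $\ell\ge3$ and $k\ge2$ are fixed, $n\to\infty$, and "w.h.p." means with probability tending to one.

For a nonempty $I\subsetneq[\ell]$, call $a\in\mathcal X^I$ a *fragment* and $c\in\mathcal X^{[\ell]\setminus I}$ a *context*.

**Definition 3.1** (Coverage; Chang et al., 2026). Fragments $a,a'$ on $I$ are *functionally $k$-equivalent* if at least $k$ contexts $c$ have $(a,c),(a',c)\in D$, and $f(a,c)=f(a',c)$ for all such $c$. The set $\mathrm{Cover}_k(D)$ consists of the inputs reachable from $D$ by repeatedly exchanging equivalent fragments, in arbitrary contexts.

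A task that ignores a position is a shorter task in disguise, so we require every token to matter. Let $\alpha_I(a,a')$ be the fraction of all contexts $c$ with $f(a,c)=f(a',c)$.

**Definition 3.2** (Sensitive and Latin tasks). A task is *sensitive* if, for some $M=n^{o(1)}$:

- **(S1)** when all positions but one are fixed, each output is attained at most $M$ times;
- **(S2)** $\alpha_{\{i\}}(a,a')\le M/n$ for every position $i$ and all $a\ne a'$.

It is *Latin* if (S1) holds with $M=1$, in which case (S2) is automatic.

We measure the amount of data by the **evidence rate**
$$
\lambda=\frac n{k!}\left(\frac{N^2}{n^{\ell+2}}\right)^k,
\quad\text{so that}\quad
N=(k!\lambda)^{\frac1{2k}}n^{c_\star},\qquad c_\star=\frac\ell2+1-\frac1{2k}.
$$
For $\ell=3$, this gives $c_\star=2.5-0.5/k$. The notation $\lambda=n^{o(1)}$ means $|\ln\lambda|=o(\ln n)$.

For a pair of positions $e$ and a set $A\subset[\ell]$, put
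$$
w_e=\frac1n\max_a\sum_{a'\ne a}\alpha_e(a,a')^k,\qquad w(A)=\sum_{e\subset A}w_e .
$$
Intuitively, $\lambda w_e$ bounds the expected number of observed substitutes for a fragment on $e$. By (S1), $\sum_{a'}\alpha_e(a,a')\le Mn$, so $w_e\le M$.

Finally, for a nonnegative vector $z$ indexed by pairs of positions, define
$$
Z(z)=\sum_{\mathcal M}\ \prod_{e\in\mathcal M}(-z_e).
$$
Here $\mathcal M$ runs over all sets of disjoint pairs, including the empty set. Call $z$ **subcritical** if $Z(\zeta z)>0$ for all $\zeta\in[0,1]$.

## 4 A Data Scaling Bound for Every Sensitive Task

How many inputs can one training example reach? Counting sequences of substitutions overestimates this number, because the order of two substitutions on disjoint pairs is irrelevant. Counting them up to such reorderings gives $1/Z$. All proofs are in App. B.

**Theorem 4.1** (Lower bounds). *Let $f$ be sensitive, and fix $\varepsilon>0$.*

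*(a) If $N\le n^{c_\star-\varepsilon}$, then $\mathbb E|\mathrm{Cover}_k(D)|=o(n^\ell)$.*

*(b) If $\lambda=n^{o(1)}$ and $\lambda w_e\le z_e+o(1)$ for all $e$, where $z$ is fixed and subcritical, then*
$$\mathbb E|\mathrm{Cover}_k(D)|\le\big(1/Z(z)+o(1)\big)N.$$

*(c) If $\lambda=n^{o(1)}$ and $\lambda w(A)\le(1-\varepsilon)|A|\ln n$ for every $A\subset[\ell]$, then w.h.p. $\mathrm{Cover}_k(D)\ne\mathcal X^\ell$.*

The theorem assumes no compositional structure. It applies in particular to the tree-shaped tasks of Chang et al.

**Proposition 4.2.** *Let $f$ be computed by a binary tree with the $\ell$ positions as leaves and an independent uniform table $\mathcal X^2\to\mathcal X$ at each internal node. W.h.p., $f$ is sensitive, $w_e\le1+o(1)$ for pairs of sibling leaves, and $w_e=o(1)$ for all other pairs.*

For a typical random two-hop task, expected coverage is therefore at most $(1+o(1))N/(1-\lambda)$ at fixed $0<\lambda<1$. Coverage is still incomplete at $\lambda=(2-\varepsilon)\ln n$. The earlier lower bound gives incompleteness for $\lambda<(\ln n)/k$, for the single index set $\{1,2\}$ and under a separation assumption on the second table.

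## 5 Addition Attains the Bounds for Latin Tasks

Let $\mathcal X$ be a group and $f(x)=x_1x_2\cdots x_\ell$. This task is Latin. We study two families, each with a set $\Gamma$ of pairs on which fragments of equal product can always be exchanged.

- **Addition:** the group is abelian, and $\Gamma$ contains all pairs.
- **Word Problem:** the group has $o(n)$ conjugacy classes, as the symmetric groups do, and $\Gamma=\{\{j,j+1\}:j<\ell\}$.

Let $Z_\Gamma(\lambda)$ be $Z$ evaluated at $z_e=\lambda\mathbf 1_{e\in\Gamma}$, and let $\lambda_\Gamma$ be its smallest positive zero.

**Theorem 5.1** (Sharp thresholds). *For Addition and Word Problem:*

*(a) If $\lambda\to\lambda_0\in(0,\lambda_\Gamma)$, then $\mathbb E|\mathrm{Cover}_k(D)|/N\to1/Z_\Gamma(\lambda_0)$.*

*(b) If $\lambda\to\lambda_0\in(\lambda_\Gamma,\infty)$, then w.h.p. $|\mathrm{Cover}_k(D)|\ge\theta n^\ell$, for a constant $\theta>0$.*

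*(c) If $\lambda\sim\nu\ln n$ with $\nu>0$, then $\mathbb P(\mathrm{Cover}_k(D)=\mathcal X^\ell)$ tends to $0$ for $\nu<\ell/|\Gamma|$ and to $1$ for $\nu>\ell/|\Gamma|$.*

*The stated coverage is achieved by substitutions that preserve $f$.*

The polynomial $x^\ell Z_\Gamma(x^{-2})$ is the matching polynomial of $\Gamma$. For the complete graph it is the probabilists' Hermite polynomial $\mathrm{He}_\ell$. For the path, its largest zero is $2\cos\frac\pi{\ell+1}$ (Heilmann & Lieb, 1972). The thresholds in $\lambda$ are thus explicit:

| Task | Positive fraction covered | Everything covered |
|---|---|---|
| Addition | $h_\ell^{-2}$ | $\frac2{\ell-1}\ln n$ |
| Word Problem | $\big(2\cos\frac\pi{\ell+1}\big)^{-2}$ | $\frac\ell{\ell-1}\ln n$ |

For example, $x_1+x_2+x_3\bmod n$ has expected coverage asymptotic to $N/(1-3\lambda)$ at fixed $0<\lambda<1/3$. It becomes fully covered at $\lambda\sim\ln n$.

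**Corollary 5.2** (Optimality of addition). *For every Latin task, w.h.p. the covered fraction is $o(1)$ if $\lambda\le(1-\varepsilon)h_\ell^{-2}$, and coverage is incomplete if $\lambda\le(2-\varepsilon)\ln n/(\ell-1)$. Modular addition shows that neither constant can be increased.*

Since $h_\ell^2\sim4\ell$ for large $\ell$, an input just below the first threshold has about $\binom\ell2h_\ell^{-2}\sim\ell/8$ available substitutions. **Substitutions can therefore be plentiful while almost nothing is covered.**

## 6 Self-Training Lowers the Exponent by at Most $1/k$ on Latin Tasks

A learner could add the covered inputs to $D$, with the labels that substitution predicts, and then look for new equivalences. Let $D^*$ be the result of repeating this until nothing changes.

**Theorem 6.1.** *(a) For every Latin task, if $N=o(n^{c_\star-1/k})$, then w.h.p. no two distinct fragments are functionally $k$-equivalent, so $D^*=D$.*

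*(b) For Addition with $k\ge4$ and $\ell\ge4\lceil\log_2k\rceil+2$, if $N/n^{c_\star-1/k}\to\infty$, then w.h.p. $D^*=\mathcal X^\ell$ and all labels are correct.*

The reason for (b) is that $\lceil\log_2k\rceil$ equivalences on disjoint pairs produce $k$ interchangeable fragments. One observation involving such a fragment then counts as $k$ observations, and this effect spreads.

## 7 Discussion

**Algebraic structure.** For a Latin task on three tokens, no amount of associativity or commutativity lowers the exponent $2.5-0.5/k$ of one-round coverage. Such structure can improve the constants, and Corollary 5.2 gives their limits.

**Measured exponents.** Chang et al. report slopes $2.43$ and $2.58$ for Transformers on two four-token tree tasks. For $\ell=4$ and $k\ge2$, Theorem 4.1(a) and Proposition 4.2 require an exponent of at least $2.75$ to cover any positive fraction. Those slopes therefore cannot be asymptotic exponents of $k$-coverage with $k\ge2$ under uniform sampling. The experiments use $n\le200$ and a restricted input domain, so this does not by itself show that the networks exceed coverage.

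## 8 Conclusion

For uniform data and fixed $\ell\ge3$, $k\ge2$, we identified the best coverage thresholds among Latin tasks and showed that modular addition attains them. We also showed that iteration saves at most a factor $n^{1/k}$ on these tasks, and that long sums realize this saving for $k\ge4$.

## A Limitations

The results concern coverage, and make no claim about training dynamics. We do not treat $k=1$, growing $\ell$, or the critical windows, and we do not compute the limiting covered fraction in Theorem 5.1(b). The bounds for random-table trees are not claimed to be tight. Theorem 6.1(b) leaves small $k$ and short inputs open.

## B Proofs

App. B.1 sets up notation. App. B.2 proves the main results and states lemmas where they are needed. App. B.3 proves the lemmas and Proposition 4.2.

### B.1 Preliminaries: Notation and Standard Tools

**Two inequalities.** A *Bernoulli set* contains each input independently with probability $p$. For a list of nonempty sets $S_j$ of inputs, let $\mu=\sum_jp^{|S_j|}$. Let $\bar\Delta=\sum p^{|S_i\cup S_j|}$, summed over ordered pairs with $S_i\cap S_j\neq\varnothing$, including $i=j$. For a Bernoulli set $D$, Harris (1960) and Janson (1990) give
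$$
\prod_j(1-p^{|S_j|})\le\mathbb P(\text{no }S_j\subset D)\le e^{-\mu^2/\bar\Delta}.\tag{1}
$$

**Words.** A *word* is a sequence of pairs of positions. A *swap* exchanges two consecutive disjoint pairs. Two words are related by swaps exactly when, for each position, the subsequences of pairs containing that position coincide.

Fix one *normal* word in each swap class. Let $T_m(z)$ be the sum of $z_{e_1}\cdots z_{e_m}$ over normal words of length $m$. The Cartier–Foata identity states that
$$
\sum_{m\ge0}T_m(z)\zeta^m=1/Z(\zeta z).\tag{2}
$$
The coefficients are nonnegative. By Pringsheim's theorem, the radius of convergence is the smallest positive zero of $\zeta\mapsto Z(\zeta z)$. In particular, $T_m(z)$ decays exponentially when $z$ is subcritical.

**Witnesses.** A *witness starting at $a$* is a tuple $W=(I,a,a',C)$ such that:

- $2\le|I|<\ell$, and $a\neq a'$ are fragments on $I$;
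- $C$ is a set of $k$ contexts, each with $f(a,c)=f(a',c)$.

Its *support* is $[W]=\{(a,c),(a',c):c\in C\}$, and it is *present* if $[W]\subset D$. It *moves* any input with fragment $a$ to the input with $a'$ in its place. Its *reverse* exchanges $a$ and $a'$.

Let $\mathrm{Cover}^+(D)$ be the set reachable from $D$ by present witnesses. For group tasks, define $\mathrm{Cover}^\Gamma(D)$ in the same way using only $I\in\Gamma$. Both sets increase with $D$. A witness on $\Gamma$ joins fragments of equal product, which agree in every context. Hence $\mathrm{Cover}^\Gamma(D)\subset\mathrm{Cover}_k(D)$.

**Reduction to Bernoulli sets.** Suppose $\lambda=n^{o(1)}$. Take Poisson numbers of samples with means $N\pm N^{2/3}$. This gives Bernoulli sets $D^\pm$ with $p\sim N/n^\ell$ such that $D^-\subset D\subset D^+$, except with probability $e^{-\Omega(N^{1/3})}$.

For a Bernoulli set, put $\tau=p^2n^{\ell-2}$ and $\lambda=n\tau^k/k!$. This changes $\lambda$ by a factor $1+o(1)$, and
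$$
\tau=n^{-1/k+o(1)},\qquad p=n^{-\frac{\ell-2}2-\frac1{2k}+o(1)},\qquad p/\tau\le n^{-1/4+o(1)}.\tag{3}
$$

By (S2), two symbols at one position disagree in at least half of all contexts. The probability that $D^-$ shows none of these disagreements is at most $e^{-n\tau/2}$. So, with probability $1-n^{-\omega(1)}$, no single-token equivalence holds in $D$, and
$$\mathrm{Cover}_k(D)\subset\mathrm{Cover}^+(D^+).$$
It therefore suffices to bound $\mathrm{Cover}^+$ from above and $\mathrm{Cover}^\Gamma$ from below for Bernoulli sets.

**Three types of witness.** From now on, a *token* is a symbol together with its position. Given a nonempty set $P$ of inputs, call $W$:

- **old** if $[W]\subset P$;
- **fresh** if $|I|=2$, the tokens of $a'$ and of the contexts are all distinct and absent from $P$, and the $k$ outputs $f(a,c)$ are distinct;
- **accidental** otherwise.

Its *$P$-weight* is $p^{|[W]\setminus P|}$. A fresh support is disjoint from $P$. The fresh witnesses starting at a fragment $a$ on $e$ have total weight at most
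$$
\sum_{a'\ne a}\frac{(\alpha_e(a,a')n^{\ell-2})^k}{k!}\,p^{2k}\le\lambda w_e.\tag{4}
$$

**Paths.** Let $\mathrm{Box}(P)$ be the set of inputs made of tokens of $P$. It has at most $|P|^\ell$ elements. A *fresh path over $P$* starts in $\mathrm{Box}(P)$ and moves by a sequence of witnesses, its *steps*. Each step must be fresh for the union of $P$ and the earlier supports. The index sets of the steps form the path's word. Write $[\gamma]$ for the union of the supports of a path $\gamma$.

The condition on tokens says that all newly introduced tokens are distinct and absent from $P$. Swaps therefore preserve freshness, endpoints and support.

Call the tokens in the contexts of the steps *private*. No input visited by the path contains a private token. A path is *simple* if it is fresh over its own starting point. Segments and reverses of simple paths are simple.

### B.2 Proofs of the Main Results

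#### Proof of Theorem 4.1(a)

Put $p=N/n^\ell$. Any $j$ specified inputs all lie in $D$ with probability at most $p^j$. A covered input $x\notin D$ has a fragment that agrees with another fragment in $k$ observed contexts.

For a single position, (S2) bounds the probability of this by $n(Mn^{\ell-2}p^2)^k/k!=M^k\lambda$. For $|I|=s\ge2$, choose the contexts first. By (S1), at most $Mn^{s-1}$ fragments $a'$ remain possible. So the expected number of present witnesses starting at $x_I$ is at most
$$
Mn^{s-1}(n^{\ell-s}p^2)^k/k!=M\lambda n^{-(k-1)(s-2)}.\tag{5}
$$
Thus $x$ is covered with probability at most $p+2^\ell M^k\lambda=o(1)$. ∎

#### Proof of Theorem 4.1(b)

We use two lemmas. The first says that accidents are rare, and the second describes how evidence can be reused.

**Lemma B.1.** *Let $f$ be sensitive, $\lambda=n^{o(1)}$ and $\delta=1/(4k)$. For large $n$ and every nonempty $P$, the accidental witnesses starting at any given fragment have total $P$-weight at most $|P|^{k+1}n^{-\delta}$.*

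**Lemma B.2.** *Let $\gamma$ be a fresh path over $P$, and let $W=(I,a,a',C)$ satisfy $[W]\subset P\cup[\gamma]$. Suppose that $a$ has no private token, or that $W$ has $k$ distinct outputs. Then $[W]\subset P$, or $W$ is a step of $\gamma$ or the reverse of one.*

Subcriticality is an open condition and $Z$ is continuous. By enlarging $z$ arbitrarily little, we may assume $\lambda w_e\le z_e$.

Fix $x$ and condition on $x\in D$. A *certificate of order $d$* is a sequence $\gamma_0,W_1,\gamma_1,\dots,W_d,\gamma_d$, with associated sets
$$P_0=\{x\},\qquad P_j'=P_j\cup[\gamma_j],\qquad P_{j+1}=P_j'\cup[W_{j+1}],$$
such that:

- $\gamma_j$ is a fresh path over $P_j$ with a normal word, starting anywhere in $\mathrm{Box}(P_j)$;
- $W_{j+1}$ is accidental for $P_j'$ and starts at a fragment of the end of $\gamma_j$.

The certificate ends where $\gamma_d$ ends. It is *present* if $P_d'\subset D$.

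*Every input reachable from $x$ has a present certificate.* The empty path certifies $x$. Suppose a present certificate of order $d$ ends at $y$, and a present witness $W=(I,a,a',C)$ moves $y$ to $y'$. We build a present certificate of order $d$ or $d+1$ ending at $y'$. Since $y$ has no private token of $\gamma_d$, Lemma B.2 leaves four cases.

1. *$W$ is fresh for $P_d'$.* Append it to $\gamma_d$.
2. *$W$ is accidental for $P'_d$.* Set $W_{d+1}=W$, and let $\gamma_{d+1}$ be the empty path at $y'$.
3. *$[W]\subset P_d$.* Then $y_I$ consists of tokens of $P_d$, so $\gamma_d$ never touched $I$. Replace $a$ by $a'$ in its starting point, which remains in $\mathrm{Box}(P_d)$.
4. *$W$ is a step of $\gamma_d$ or its reverse.* Overwritten tokens never return. So $W$ is the reverse of a step, and no later step touched $I$. Delete that step.

In each case, swaps restore a normal word.

*Counting certificates.* Fix the path lengths $m_0,\dots,m_d$. All associated sets have size at most $t=1+2k(d+\sum_jm_j)$. Choose the parts of the certificate in order. By (4) and Lemma B.1, the expected number of present certificates with these lengths is at most
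$$
\prod_{j=0}^dT_{m_j}(z)\cdot\big(2^\ell\,t^{k+1}n^{-\delta}\cdot t^\ell\big)^d .
$$
Now sum over the lengths. By (2), order $0$ contributes at most $1/Z(z)$. By exponential decay, each fixed order $d\ge1$ contributes $O(n^{-\delta d})$.

Take $d_0=(\ell+1)/\delta$. The order rises by at most one per move. So either all reachable inputs have certificates of order below $d_0$, or a certificate of order exactly $d_0$ is present. The expected number of reachable inputs is therefore at most
$$1/Z(z)+O(n^{-\delta})+n^\ell\cdot O(n^{-\ell-1}).$$
Multiplying by $p$ and summing over $x$ bounds $\mathbb E|\mathrm{Cover}^+(D)|$ as required. ∎

#### Proof of Theorem 4.1(c)

**Lemma B.3.** *Let $f$ be sensitive, $\lambda=n^{o(1)}$ and $|P|=n^{o(1)}$. Fix $O(1)$ fragments made of tokens of $P$. Let $\mu$ be the total weight of the witnesses that start at them and are fresh for $P$. Then the probability that none is present is at most $e^{-\mu+o(1)}$, uniformly.*

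Call $x$ *stranded* if $x\notin D$ and no present witness starts at a fragment of $x$. A stranded input lies outside $\mathrm{Cover}^+(D)$.

Let $\mu(x)$ be the total weight of the witnesses at $x$ that are fresh for $\{x\}$. All other witnesses at $x$ are accidental. By (1) and Lemma B.1,
$$\mathbb P(x\text{ stranded})\ge e^{-\mu(x)-o(1)}.$$

Suppose $x$ and $x'$ agree exactly on $A$. Requiring freshness for $\{x,x'\}$ discards only accidental witnesses, of total weight $o(1)$. By (4), the witnesses counted at both inputs weigh at most $\lambda w(A)$. Lemma B.3 gives
$$\mathbb P(x,x'\text{ stranded})\le e^{-\mu(x)-\mu(x')+\lambda w(A)+o(1)}.$$

Set $Y=\sum_xe^{\mu(x)}\mathbf 1\{x\text{ stranded}\}$. Then $\mathbb EY\ge(1-o(1))n^\ell$, and
$$\mathbb EY^2\le(1+o(1))\,n^{2\ell}\sum_{A\subset[\ell]}n^{-|A|}e^{\lambda w(A)}=(1+o(1))\,n^{2\ell}.$$
By Chebyshev's inequality, $Y>0$ w.h.p. ∎

#### Proof of Theorem 5.1

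**Upper bounds on coverage.** We have $w_e\le1$ for all $e$. In Word Problem, take a nonadjacent pair $e$ and fragments $(u,v),(u',v')$. They agree exactly when $g^{-1}(u'^{-1}u)g=v'v^{-1}$, where $g$ is the uniformly distributed product of the intervening tokens.

If $u'^{-1}u$ has $q$ conjugates, then $q$ values of $v'$ have agreement $1/q$, and the rest have agreement zero. Summing $q^{1-k}\le1/q$ over $u'$ gives at most the number of conjugacy classes. Hence $w_e=o(1)$.

Theorem 4.1(b) now gives the upper bound in (a). In both graphs $\Gamma$, a set $A$ spans at most $|A||\Gamma|/\ell$ edges, so Theorem 4.1(c) gives the first half of (c).

**Comparing two paths.** From here on, all steps lie on $\Gamma$. For a simple path $\gamma$, let $\langle\gamma\rangle$ be $[\gamma]$ together with the end of $\gamma$. The supports of the steps and the end are pairwise disjoint. If $\langle\gamma\rangle\subset D$, the start of $\gamma$ lies in $\mathrm{Cover}^\Gamma(D)$.

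When $|P|=O(\ln n)$, freshness excludes only an $O(\ln n/n)$ fraction of the choices of $a'$ and $C$. So the fresh witnesses at a fragment on $e\in\Gamma$ have total weight
$$\lambda\big(1-O(\ln n/n)\big).\tag{6}$$

**Lemma B.4.** *Let $\gamma$ and $\gamma'$ be simple paths, with every step of $\gamma'$ old for $\langle\gamma\rangle$. Then $\gamma'$ uses only steps of $\gamma$ and their reverses, and its two endpoints determine it up to swaps. Given its start and its length $b$, it has at most $(2b+1)^\ell$ possible ends.*

Let $P=\langle\gamma\rangle$, with $|P|=O(\ln n)$ and $\lambda=\Theta(1)$. Put $\xi=n^{-\delta/2}$. Call a position of an input *safe* if its token is absent from $P$. We record two facts.

- **(W)** From any input, the steps with $k$ distinct outputs have total $P$-weight $O(1)$. This follows from (4) and Lemma B.1, since Lemma B.2, applied to the reverse of $\gamma$, allows at most two old steps per pair. Consequently, sequences of a bounded number of such steps have total weight $O(1)$. By Lemma B.1, those containing an accidental step have total weight at most $\xi$ for large $n$.
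- **(S)** A step touching a safe position is not old, and a fresh step leaves both its positions safe. So, in the absence of accidental steps, safe positions stay safe and every step touching one is fresh.

**Lower bound in (a).** Fix $L$ and $x$. Consider the simple paths from $x$ with normal words of length at most $L$. Let $A_m$ be the number of normal words of length $m$ over $\Gamma$. By (6),
$$\sum_\gamma\mathbb P(\langle\gamma\rangle\subset D)=(1+o(1))\,p\sum_{m\le L}A_m\lambda_0^m.$$

Fix $\gamma$ and $P=\langle\gamma\rangle$. We claim that $\sum_{\gamma'\ne\gamma}p^{|\langle\gamma'\rangle\setminus P|}=o(1)$. By (W), paths with an accidental step contribute $O(\xi)$, and paths ending outside $P$ contribute $O(p)$.

By (S), any remaining path $\gamma'$ has no fresh step, so all its steps are old. By Lemma B.4, its end has no private token of $\gamma$. The only such element of $P$ is the end of $\gamma$. Thus $\gamma'$ equals $\gamma$ up to swaps. Both words are normal, so $\gamma'=\gamma$. This proves the claim.

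Bonferroni's inequality shows that $x$ is covered with probability at least $(1-o(1))p\sum_{m\le L}A_m\lambda_0^m$. Sum over $x$, let $L\to\infty$, and apply (2).

**Proof of (b).** The following lemma is the main step.

**Lemma B.5.** *Fix $\lambda>\lambda_\Gamma$. There is $\beta>0$ such that, for large $n$, the following holds. If $S$ consists of $t\le\ln n$ inputs with distinct tokens at some position $i$, then*
$$\mathbb P\big(S\cap\mathrm{Cover}^\Gamma(D)=\varnothing\big)\le e^{-\beta t}.$$

By monotonicity, we may lower $\lambda$ to a constant above $\lambda_\Gamma$. Let $F=|\mathrm{Cover}^\Gamma(D)|/n^\ell$. For fixed $t$, the first tokens of $t$ independent uniform inputs are distinct w.h.p. Hence $\mathbb E(1-F)^t\le e^{-\beta t}+o(1)$.

With $\theta=1-e^{-\beta/2}$, Markov's inequality gives $\mathbb P(F\le\theta)\le e^{-\beta t/2}+o(1)$. Since $t$ is arbitrary, (b) follows.

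**Second half of (c).** Choose $\nu'$ with $\ell/|\Gamma|<\nu'<\nu$. The density $p$ is proportional to $\lambda^{1/(2k)}$. So $D$ can be coupled to contain independent Bernoulli sets $D_0,D_1,\dots,D_R$, where $D_0$ has rate $\nu'\ln n$, the others have a fixed rate above $\lambda_\Gamma$, and $R=\Theta((\ln n)^{1/(2k)})$.

Put $t=\lceil(\ln n)^{1-1/(4k)}\rceil$ and fix $x$. Suppose $D_0$ supports no simple path of length $\ell t$ from $x$. Then it supports a shorter one with no fresh extension. The supports of the extensions are disjoint from the support of the path. By (4), (6) and Lemma B.3, this event has probability at most
$$\sum_{j<\ell t}(|\Gamma|\nu'\ln n)^j\,n^{-|\Gamma|\nu'+o(1)}=n^{-|\Gamma|\nu'+o(1)}=o(n^{-\ell}).$$

Otherwise, a path of length $\ell t$ changes some position at least $t$ times. It therefore visits a set $S$ of $t$ inputs with distinct tokens there. By Lemma B.5, the probability that none of $D_1,\dots,D_R$ covers a member of $S$ is at most $e^{-\beta tR}=n^{-\omega(1)}$. A union bound over $x$ completes the proof. ∎

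#### Proof of Corollary 5.2

Apply Theorem 4.1(b) and (c) with $w_e\le1$, at the largest values of $\lambda$ in the statement. Use Markov's inequality for the first claim. Both bounds were proved for $\mathrm{Cover}^+$, which is monotone and always contains $\mathrm{Cover}_k$ for a Latin task. The conclusions therefore persist for smaller $N$. Sharpness is Theorem 5.1. ∎

#### Proof of Theorem 6.1

**(a)** Here $\lambda=o(n^{-2})$. Summing (5) over all fragments, with $M=1$, bounds the expected number of present witnesses by $2^\ell n^2\lambda=o(1)$. A Latin task has no single-token equivalences.

**(b)** Two fragments with $k$ common contexts are equivalent exactly when their sums are equal. So all labels are correct, and $D^*$ increases with $D$. We may therefore assume that $D$ contains two independent Bernoulli sets, each with $n^3\tau^k\to\infty$ and $\tau=n^{-3/k+o(1)}$.

Call equal-sum fragments $a,a'$ *interchangeable* if $(a,c)\in D^*\Leftrightarrow(a',c)\in D^*$ for all $c$. This is an equivalence relation. It holds whenever the two fragments have $k$ common contexts in $D^*$. Put $s=2\lceil\log_2k\rceil\ge4$ and $I=[s]$.

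*Step 1: a seed.* Fix a pair $e$. Let $Y$ count the pairs of distinct equal-sum fragments on $e$ with at least $k$ common contexts in the first Bernoulli set. Then $\mathbb EY=\Theta(n^3\tau^k)\to\infty$.

Disjoint pairs of fragments give independent events. There are $O(n^4)$ choices of two pairs sharing a fragment. Both succeed with probability at most $p^{2k}\mathbb E B^{2k}=O(\tau^{2k})$, where $B\sim\mathrm{Bin}(n^{\ell-2},p)$ has mean at least one. Thus $\operatorname{Var}Y=o((\mathbb EY)^2)$, and $Y>0$ w.h.p.

Applying this to $s/2$ disjoint pairs gives $2^{s/2}\ge k$ interchangeable fragments on $I$. Let $V$ be the set of all $n^{s-1}$ fragments on $I$ with their sum.

*Step 2: three properties.* Condition on $V$. W.h.p., the second Bernoulli set satisfies the following.

1. *Every fragment on $I$ occurs with at least $k$ contexts of each sum.* Each count is binomial with mean $pn^{\ell-s-1}\ge n^{5/8-o(1)}$, so Chernoff and union bounds apply.
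2. *The graph on $V$ joining fragments with a common context is connected.* Singer (1995) shows that a binomial intersection graph with $v$ vertices and $m=v^\rho$ items, $\rho>1$, is connected w.h.p. if $p^2mv-\ln v\to\infty$. Here $\rho=(\ell-s)/(s-1)>1$ and $p^2mv=n\tau\ge n^{1/4-o(1)}$.
3. *For every pair $e$ disjoint from $I$ and all distinct $a,a'$ on $e$, some inputs $(v,a,c)$ and $(v',a',c)$ with $v,v'\in V$ are both observed.* Since $p|V|=o(1)$, each $c$ works independently with probability $(1-o(1))p^2|V|^2$. The mean number that work is $(1-o(1))\tau n^{s-2}\ge n$, so a union bound applies.

*Step 3: spreading.* Suppose $a\in V$ lies in a class of at least $k$ interchangeable fragments, and $a'\in V$ shares a context $c$ with it. By property 1, $a$ occurs with $k$ contexts $c_1,\dots,c_k$ having the same sum as $c$. The class of $a$ supplies $k$ common contexts for $c$ and each $c_j$, so these are interchangeable. Hence $(a',c_j)\in D^*$ for all $j$, and $a'$ is interchangeable with $a$.

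By property 2, all of $V$ is one class. Property 3 then gives $|V|\ge k$ common contexts to any equal-sum fragments on a pair outside $I$. Sum-preserving changes of pairs connect all equal-sum fragments on $[\ell]\setminus I$, so these are interchangeable too. Property 1 now places every input in $D^*$. ∎

### B.3 Postponed Proofs

#### Proof of Lemma B.1

Let $t=|P|$, $s=|I|$ and $\tau_s=p^2n^{\ell-s}\le\tau$. Call a fragment or context *known* if it is the restriction of a member of $P$. The weight of a witness is a product over its contexts. There are at most $t$ known contexts, and the unknown ones contribute at most $\tau_s$ in total. We use (3) throughout.

*Case 1: $a'$ is known.* There are at most $t$ choices of $a'$. The sum over one context is at most $t+\tau_s\le2t$. Since $W$ is not old, some context gives an input outside $P$. The sum over that context is at most $tp+\tau_s\le2t\tau$. The total is at most $t(2t)^k\tau$.

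In the remaining cases $a'$ is unknown, so each known context contributes at most $p$. Once the contexts are chosen, (S1) leaves at most $Mn^{s-1}$ choices of $a'$.

*Case 2: $s\ge3$.* The total is at most $M(2t)^kn^{s-1}\max(p,\tau_s)^k$. Since $s\le\ell-1$ and $k\ge2$,
$$n^{s-1}p^k\le n^{-1/2+o(1)},\qquad n^{s-1}\tau_s^k=n^{-(k-1)(s-2)+o(1)}\le n^{-1+o(1)}.$$

*Case 3: $s=2$ and some context is known.* The total is at most $Mn\cdot tp\,(2t\tau)^{k-1}\le t^kn^{-1/4+o(1)}$.

*Case 4: $s=2$ and no context is known.* Each witness has weight $p^{2k}$. An $O((t+M)/n)$ fraction of context tuples contain a token of $P$, a repeated token or a repeated output. For any other tuple, $a'$ must contain a token of $P$, which leaves at most $2tM$ choices by (S1). The total is $O((t+M)M\tau^k)\le t\,n^{-1+o(1)}$.

Each case is at most $t^{k+1}n^{-\min(1/4,\,1/k)+o(1)}$, uniformly in $P$. Since $\delta<\min(1/4,1/k)$, the lemma follows. ∎

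#### Proof of Lemma B.2

Write the steps as $(e_j,a_j,a_j',C_j)$. For $c\in C_j$, call $\{(a_j,c),(a_j',c)\}$ a *couple*. Its members have equal outputs and differ at both positions of $e_j$. No other input in $P\cup[\gamma]$ contains any of its private tokens.

If $a$ has a private token, all inputs $(a,c)$ with $c\in C$ lie in one couple, so their outputs coincide. Under either hypothesis, therefore, $a$ has no private token.

*Suppose some $(a,c)\in[W]$ is outside $P$.* It lies in a couple of some step $j$. Its tokens outside $e_j$ are private, so $I\subset e_j$, and hence $I=e_j$. The input $(a',c)$ has the same private tokens and is the other member of the couple. Thus $\{a,a'\}=\{a_j,a_j'\}$.

For any $\tilde c\in C$, the input $(a_j',\tilde c)$ is outside $P$. The same argument places it in a couple of a step with the same two fragments. That step is $j$, because the later of two steps introduces tokens absent from the earlier one. So $C=C_j$, and $W$ is step $j$ or its reverse.

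*Suppose every $(a,c)\in[W]$ is in $P$.* Then all contexts in $C$ consist of tokens of $P$. Assume some $(a',c)$ lies in a couple of step $j$. Its private tokens must belong to $a'$, so $I\supset[\ell]\setminus e_j$.

All $k\ge2$ inputs $(a',\tilde c)$ then lie in that couple and exhaust it. Its members differ throughout $e_j$, so $I=[\ell]\setminus e_j$ and $a_j'\in C$. But the tokens of $a_j'$ are absent from $P$, a contradiction. Hence $[W]\subset P$. ∎

#### Proof of Lemma B.3

In the support of one of these witnesses, the only tokens of $P$ are those of its starting fragment. The support therefore determines the witness.

Suppose $W'\ne W$ have intersecting supports. Then $W'$ is not fresh for $P\cup[W]$. It is not old either, since its support misses $P$ and differs from $[W]$. Lemma B.1 gives $\bar\Delta\le\mu(1+n^{-\delta+o(1)})$. By (4), $\mu\le n^{o(1)}$, and (1) finishes the proof. ∎

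#### Proof of Lemma B.4

The first claim is Lemma B.2, applied to the reverse of $\gamma$ over its own starting point.

At each position, list the distinct tokens that $\gamma$ successively holds there. Each consecutive pair in this list belongs to exactly one step. The path $\gamma'$ moves between consecutive entries and never repeats a token, so it moves monotonically along each list.

Its endpoints therefore determine, at every position, the sequence of steps touching that position. This determines $\gamma'$ up to swaps. In $b$ steps, each of the $\ell$ displacements lies in $[-b,b]$. ∎

#### Proof of Lemma B.5

We apply Janson's inequality to long paths that end at a training input.

**Blocks and routes.** Let $\sigma$ be the word of the walk through consecutive positions from $i$ down to $1$, up to $\ell$, and down to $1$. By (2), $\limsup A_m^{1/m}=1/\lambda_\Gamma$. We can therefore fix $m$ such that, with $b=m+|\sigma|$ and $\phi=(2b+1)^\ell$,
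$$\rho:=A_m\lambda^b\ge2(\phi+1).$$

A *block* is a simple path with word $\sigma u$, where $u$ is a normal word of length $m$ over $\Gamma$. Put $L=\lceil\ell\log_2n\rceil$. A *route* is a fresh path over $S$ that starts in $S$ and consists of $L$ blocks. By (6), the expected number of routes with $\langle\gamma\rangle\subset D$ is
$$\mu=(1-o(1))\,t\rho^Lp.$$

Fix a route $\gamma$ starting at $x$, and let $P=\langle\gamma\rangle$. We will show that
$$
\sum_{\gamma':\,\langle\gamma'\rangle\cap P\ne\varnothing}p^{|\langle\gamma'\rangle\setminus P|}=O(\rho^Lp).\tag{7}
$$
Then $\mu^2/\bar\Delta=\Omega(t)$, and (1) proves the lemma.

Let $K_0(y,y')$ be the total $P$-weight of the blocks from $y$ to $y'$ whose supports miss $P$. Let $K_1(y,y')$ be the total weight of the other blocks, and put $H=K_1/\rho$. Write $\|\cdot\|$ for the maximum row sum.

**Blocks that miss $P$ mix.** Let $Q_e$ be the Markov kernel that resamples the fragment on $e$ uniformly, keeping its product. Steps on $e$ that miss $P$ have weight at most $\lambda Q_e$, entrywise.

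In the coordinates $y_1,\ y_1y_2,\ \dots,\ y_1\cdots y_\ell$, the kernel $Q_{\{j,j+1\}}$ resamples coordinate $j$ alone. The product of the kernels along $\sigma$ is therefore
$$U(y,y')=n^{1-\ell}\,\mathbf 1\{f(y)=f(y')\}.$$
Also $UQ_e=U$. Hence $K_0\le\rho U$ entrywise.

**Blocks that meet $P$ are rare.** Fact (S) and the choice of $\sigma$ have two consequences for a block without accidental steps.

- If position $i$ is initially safe, all steps are fresh, so the support misses $P$.
- If any position is initially safe, all positions are safe at the end.

By the first consequence and (W), $(H\mathbf 1)(y)\le\xi$ whenever position $i$ of $y$ is safe. Under $U$, that position is unsafe with probability at most $|P|/n$. Since $\|H\|=O(1)$,
$$\|UH\|=O(\xi).\tag{8}$$

Next, consider three consecutive blocks that all meet $P$ and have no accidental step. Suppose the first contains a fresh step. Then some position is safe at the start of the second block, and all are safe at the start of the third. The third block then misses $P$, a contradiction. So every step of the first block is old.

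There are at most $\phi$ such blocks from a given input. Indeed, by Lemma B.4, the end determines the swap class of $\sigma u$. This determines the class of $u$, hence $u$, hence the block. Using (W), for $j\ge3$,
$$\|K_1^j\|\le\phi\|K_1^{j-1}\|+\xi\|K_1^{j-3}\|.$$
Thus $\|K_1^j\|=O((\phi+1)^j)$.

The same argument applies to reversed blocks, because the reverse of $\sigma$ also contains a full upward sweep followed by a full downward sweep. Reversal preserves weights and exchanges rows with columns. Therefore
$$\text{all row sums and column sums of }H^j\text{ are }O(2^{-j}).\tag{9}$$

**Summing the overlaps.** By (8) and (9), $\eta:=\sum_{r\ge1}\|UH^r\|=O(\xi)$. Expanding at the first factor $U$ gives
$$(U+H)^j=H^j+\sum_{r<j}H^r\,U(U+H)^{j-1-r}.$$
Multiplying on the left by $U$ and using induction yields $\|U(U+H)^j\|\le(1+\eta)^j$. Since $L\eta=o(1)$, the same expansion gives $\|(U+H)^j\|=O(1)$ for all $j\le L$.

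A route counted in (7) either ends in $P$, or ends outside $P$ and has a block that meets $P$. So the left side of (7), divided by $\rho^L$, is at most
$$
p\sum_{x'\in S}\big[((U+H)^L-U^L)\mathbf 1\big](x')+\sum_{x'\in S}\big[(U+H)^L\mathbf 1_P\big](x').\tag{10}
$$

For the first sum, use
$$(U+H)^L-U^L=\sum_{j<L}U^jH(U+H)^{L-1-j}.$$
By (8) and $U^2=U$, its row sum at $x'$ is $O\big((H\mathbf 1)(x')+L\xi\big)$. If $x'\ne x$, position $i$ of $x'$ is safe, because $x_i'\ne x_i$ and $\gamma$ introduces no token of $S$. The first term of (10) is thus $O(p(1+tL\xi))=O(p)$.

For the second sum, expand at the last factor $U$:
$$(U+H)^L\mathbf 1_P=H^L\mathbf 1_P+\sum_{j<L}(U+H)^{L-1-j}\,UH^j\mathbf 1_P.$$
By (9), the entries of $H^L\mathbf 1_P$ are $O(n^{-\ell})$. By the column bound in (9), the entries of $UH^j\mathbf 1_P$ are $O(n^{1-\ell}|P|2^{-j})$. The second term of (10) is therefore $O(t|P|n^{1-\ell})$, which is $o(p)$ by (3). This proves (7). ∎

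#### Proof of Proposition 4.2

By Chernoff and union bounds, w.h.p. each value occurs at most $\ln n$ times in each row and column of each table, and at most $(1+o(1))n$ times in each whole table. With the other arguments fixed, every composition along a branch is then at most $B$-to-one, where $B=(\ln n)^\ell$. This gives (S1).

Let $I$ be a single position or a pair of nonsibling leaves. Let $a,a'$ differ at $i\in I$, and let $f_v$ be the table at the parent of $i$. The other subtree of that parent has a leaf $j\notin I$. Fix the context except for $x_j$. The two outputs have the form
$$\psi\big(f_v(a_i,g(x_j))\big)\quad\text{and}\quad\psi'\big(f_v(a_i',g'(x_j))\big),$$
where $g,g',\psi,\psi'$ are at most $B$-to-one and do not depend on $f_v$.

Condition on the other tables satisfying the bounds above, and on all rows of $f_v$ except row $a_i$. Independently for each value $u$, the entry $f_v(a_i,u)$ causes an agreement at some $x_j\in g^{-1}(u)$ with probability at most $B^2/n$. With probability $1-n^{-\omega(1)}$, at most $2B^2$ entries do so, giving at most $2B^3$ agreements.

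A union bound gives $\alpha_I(a,a')\le M/n$ with $M=2B^3$, for all such $I,a,a'$. This proves (S2). For nonsibling pairs, it also gives $w_e\le M(M/n)^{k-1}=o(1)$.

For a sibling pair, at most $(1+o(1))n$ fragments have the same parent value as $a$. For the others, apply the single-position bound to the tree in which that parent is made a leaf. They have agreement at most $M/n$ and contribute $o(1)$ to $w_e$. Hence $w_e\le1+o(1)$. ∎
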